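# The Minimax Sample Complexity of Finite-α α-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many noisy game outcomes are needed to estimate the α-Rank distribution at a finite selection intensity. For a game with $n$ strategy profiles, the guarantee of Rowland et al. (2019) asks for a number of samples per profile that is superexponential in $n$ and exponential in the effective selection strength $\beta=\alpha(m-1)M_{\max}$. We show that, for any fixed number of players, the same estimator needs only $O(\beta^2n\,\varepsilon^{-2}\log(1/\delta))$ samples per profile, even when error is measured in total variation. Under strong selection, no adaptive algorithm improves on the resulting total budget by more than a constant factor. Under moderate selection the rate is smaller. For $K$ players with $a$ strategies each and all $\beta\ge CK\log n$, the minimax number of samples per profile is
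$$\beta^2\,a^{K-1}\min\{a,\beta^{1/K}\}\;\varepsilon^{-2}\log(1/\delta)$$
up to powers of $\log n$. The guarantees need no payoff gaps, reversibility, mixing assumptions or low-rank structure.

## 1 Introduction

This paper studies the statistical cost of ranking agents with α-Rank [7]. The method turns the payoff table of a general-sum, many-player game into a Markov chain on strategy profiles, and scores each profile by its stationary probability. In applications the table is estimated from simulated matches, which are often the main expense of an evaluation.

Rowland et al. [9, Theorem 3.1] gave the first finite-α guarantee for the natural estimator, which averages the outcomes at each profile and runs α-Rank on the averages. Their sample size contains the factors $(n-1)^{2n}$ and $e^{4\alpha mM_{\max}}$. Later work on sampling has treated the infinite-α limit [8] or assumed a low-rank table [1]. The best general bound that we can extract from existing tools uses O'Cinneide's perturbation theorem [6], and is $O(\beta^2n^2\varepsilon^{-2}\log(nK/\delta))$ per profile. Both arguments treat payoff errors as adversarial. Exploiting their independence is harder, because the chain is non-reversible, can mix exponentially slowly, and has many transitions that depend on the same payoff.

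We make three contributions. First, we prove a bound for the same estimator that is linear in $n$, and sublinear in $n$ for games with large strategy sets and moderate selection. Second, we show that under strong selection uniform sampling is optimal among all adaptive schemes. Third, we give a per-profile lower bound that matches the upper bound, up to logarithms, for every selection strength above a polylogarithmic threshold.

## 2 Preliminaries

We fix the model and notation here. Appendix A discusses earlier work.

**Games and observations.** There are $K\ge2$ players, and player $k$ has a strategy set $S^k$ of size $a_k\ge2$. Let $S=\prod_kS^k$ and $n=|S|$. Sampling a profile $s$ returns an independent draw from a distribution on $[-M_{\max},M_{\max}]^K$ with mean $(\mathbf M^k(s))_{k\in[K]}$. The coordinates of a draw may be dependent.

An *edge* is an ordered pair of profiles that differ in exactly one player's strategy. That player is the edge's *mover*. A *line* of player $k$ is the set of $a_k$ profiles obtained by fixing all other players' strategies. The number of lines is $L=\sum_k n/a_k$.

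**α-Rank.** Fix $\alpha>0$ and a population size $m\ge2$, and let $\eta=(\sum_k(a_k-1))^{-1}$. An edge $(v,u)$ with mover $k$ has transition probability
$$\mathbf C_{v,u}=\eta\,\frac{1-\exp(-\alpha(\mathbf M^k(u)-\mathbf M^k(v)))}{1-\exp(-\alpha m(\mathbf M^k(u)-\mathbf M^k(v)))},$$
read as $\eta/m$ when the two payoffs agree. The remaining probability is placed on the diagonal. We write $\pi$ for the invariant distribution. The *plug-in estimator* $\hat\pi$ is the invariant distribution computed from the table of sample means. Set
$$\beta=\max\{1,\ \alpha(m-1)M_{\max}\}.$$

**Minimax sample complexity.** An algorithm may choose profiles adaptively. It is *$(\varepsilon,\delta)$-correct* if, on every game as above, it stops almost surely and returns $\tilde\pi$ with $\max_s|\tilde\pi(s)-\pi(s)|\le\varepsilon$ with probability at least $1-\delta$. Let $N^\star$ be the least $N$ for which some $(\varepsilon,\delta)$-correct algorithm samples each profile at most $N$ times.

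Throughout, $C$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ in the theorems and proofs hide absolute constants only.

## 3 Sample complexity guarantees

Our main result replaces the finite-α theorem of [9]. Its proof is in Appendix B.

**Theorem 3.1 (Finite-α upper bound).** *Let $\varepsilon,\delta\in(0,1)$ and*
$$V=\min\big\{K^2n,\ \ n\log n,\ \ L\beta^{1/K}\log^3n\big\}.$$
*If each profile $s$ is sampled a fixed number of times*
$$N_s\ \ge\ C\,\frac{\beta^2\,V\log(2/\delta)}{\varepsilon^2},$$
*then $\|\hat\pi-\pi\|_{\rm TV}\le\varepsilon$ with probability at least $1-\delta$. If $\log(2/\delta)$ is replaced by $\log(2n/\delta)$, then $\max_s|\log(\hat\pi(s)/\pi(s))|\le\varepsilon$ with probability at least $1-\delta$.*

Total variation dominates the maximum entrywise error used in [9]. The second conclusion also controls profiles of very small mass, which matters for the lower part of a ranking.

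The proof measures the sensitivity of $\log\pi(s)$ to the rescaled payoffs $\alpha(m-1)\mathbf M$. The payoffs at any one profile have sensitivity $O(\log n)$, however many transitions they affect. The sensitivities of all profiles sum to $O(\min\{n,L\beta^{1/K}\log^2n\})$. The same quantities bound the relevant second derivatives, which lets us control bias and fluctuations together.

## 4 Lower bounds

We now show that Theorem 3.1 is sharp, already for the weaker error criterion of [9]. The proofs are in Appendix C. In this section $\varepsilon\le1/10$ and $\delta\le1/4$.

**Theorem 4.1 (Strong selection).** *Suppose that $K\ge4$, or that two players have at least three strategies each. If $\beta\ge Cn\log n$, then for every $(\varepsilon,\delta)$-correct algorithm there is a game on which its expected total number of samples is*
$$\gtrsim\ \beta^2n^2\,\varepsilon^{-2}\log(1/\delta).$$

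In this regime the total budget of Theorem 3.1 is therefore optimal within a factor $O(\min\{K^2,\log n\})$. For fixed $K$, adaptivity saves at most a constant factor in the worst case.

**Theorem 4.2 (Moderate and strong selection).** *Suppose that every player has $a\ge2$ strategies and that $\beta\ge CK\log n$. Then*
$$N^\star\ \gtrsim\ \beta^2a^{K-1}\min\big\{a,\ (\beta/\log n)^{1/K}\big\}\,\varepsilon^{-2}\log(1/\delta).$$

Here $L=Ka^{K-1}$ and $K\le\log_2n$, so Theorems 3.1 and 4.2 give the following.

**Corollary 4.3 (Minimax rate).** *For all $K\ge2$, $a\ge2$ and $\beta\ge CK\log n$,*
$$N^\star=\widetilde\Theta\!\left(\frac{\beta^2\,a^{K-1}\min\{a,\beta^{1/K}\}\,\log(1/\delta)}{\varepsilon^2}\right),$$
*where $\widetilde\Theta$ hides only absolute constants and fixed powers of $\log n$.*

For an $a\times a$ game, for example, the cost per profile grows as $a\beta^{5/2}$ until $\beta$ reaches $a^2$, and as $a^2\beta^2$ afterwards.

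## 5 Conclusions

Finite-α α-Rank can be estimated at polynomial cost. Averaging equally many outcomes at every profile is minimax optimal, up to the stated factors, in the regimes of Section 4.

Our lower bounds use general-sum games and do not cover $\beta\ll K\log n$. For $\beta\ll n\log n$ they settle the per-profile budget when the strategy sets have equal sizes. In that range we leave open the rate for very unequal strategy sets and the optimal total budget of adaptive schemes.

# Appendices

## A Related work

α-Rank was introduced by Omidshafiei et al. [7]. The estimation problem and the plug-in estimator come from Rowland et al. [9], whose analysis combines Hoeffding's inequality with a perturbation theorem of Solan and Vieille [11]. Rashid et al. [8] select queries by information gain, with theory for infinite α. Du et al. [1] reduce the number of entries that must be observed in two-player games of low rank.

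Entrywise perturbation theory [6, 12] gives a stronger baseline than [9]. If the logarithms of the off-diagonal transition probabilities move by at most $\rho$, then each $\log\pi(s)$ moves by $O(n\rho)$ [6]. Together with Lemma B.1 and Hoeffding's inequality, this yields the $n^2$ bound quoted in Section 1. Analyses of spectral ranking such as [5] do exploit independent noise, but rely on reversibility and a spectral gap.

Several of our tools are standard. Differentiating an invariant distribution through the Poisson equation goes back to Schweitzer [10]; see [3] for a recent study of that equation. Lemma B.2 is a stationary, discrete form of Tanaka's formula, and Lemma B.7 is a Lindeberg-type interpolation. We also use the Loomis–Whitney inequality [4], the change-of-measure inequality of [2], and Wojciechowski's theorem on long induced cycles [13]. Each of these three is stated where it is used.

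## B Proofs of results from Section 3

We first establish preliminary results on rates and sensitivities, and then prove Theorem 3.1.

### B.1 Rates and the Poisson equation

Write $x=\alpha(m-1)\mathbf M$. Lemmas B.3–B.6 hold for every table $x$ with entries in $[-\beta,\beta]$. Let $U$ be uniform on $\{0,\frac1{m-1},\dots,1\}$, and define
$$r(z)=1/\mathbb E e^{-zU},\qquad q(v,u)=r\big(x^k(u)-x^k(v)\big),\qquad \omega(v,u)=\min\{1,q(v,u)\}$$
for each edge $(v,u)$ with mover $k$. Let $Q$ be the generator with rates $q$, so that $Qh(v)=\sum_uq(v,u)(h(u)-h(v))$. Summing a geometric series gives $\mathbf C=I+(\eta/m)Q$. Hence $\pi Q=0$.

**Lemma B.1.** *We have $r(0)=1$ and $r(z)=e^zr(-z)$. The derivative $(\log r)'(z)$ lies in $[0,1]$, is at least $1/2$ for $z\le0$, and is at most $1/z$ for $z>0$. Moreover,*
$$r(z)\le e\max\{1,z\},\qquad |r''|\le r'\le3\min\{1,r\}.$$

*Proof.* The identity holds because $U$ and $1-U$ have the same law. Let $\mathbb E_z$ denote expectation under the law of $U$ tilted by $e^{-zU}$. Then $(\log r)'=\mathbb E_zU$ and $(\log r)''=-\mathrm{Var}_zU\le0$, with $\mathbb E_0U=1/2$.

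For $z>0$, the tilted law of $(m-1)U$ is geometric with ratio $e^{-z/(m-1)}$, conditioned to be at most $m-1$. Its mean is at most $1/(e^{z/(m-1)}-1)\le(m-1)/z$. So $(\log r)'\le\min\{1,1/z\}$ for $z>0$. Integrating gives the bound on $r$, and multiplying gives the bound on $r'$. Finally,
$$|r''|=r\,|(\mathbb E_zU)^2-\mathrm{Var}_zU|\le r\,\mathbb E_zU^2\le r'.\qquad\square$$

Put $W=6\beta n$. Every rate lies in $[e^{-2\beta},6\beta]$, so the total rate out of a profile is at most $W$. By Lemma B.1 and the balance equations,
$$e^z\le r(z)\le6\beta e^z\quad(-2\beta\le z\le0),\qquad \pi(u)\ge\pi(v)q(v,u)/W.\tag{1}$$

For each $s$, let $h_s$ be the unique solution of
$$-Qh_s=\mathbf 1_s/\pi(s)-1,\qquad \pi h_s=0.\tag{2}$$

**Lemma B.2 (Crossing inequality).** *For any finite irreducible generator, any $h=h_s$ and any $t\in\mathbb R$,*
$$\sum_{(v,u):\,h(v)\le t}\pi(v)q(v,u)\,(h(u)-t)_+\le1,\qquad \sum_{(v,u):\,h(v)\ge t}\pi(v)q(v,u)\,(t-h(u))_+\le1.$$
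*In particular, for every $v$,*
$$\sum_u\pi(v)q(v,u)\,|h(u)-h(v)|\le2.\tag{3}$$

*Proof.* Consider the expression
$$(h(u)-t)_+-(h(v)-t)_+-\mathbf 1\{h(v)>t\}\,(h(u)-h(v)).$$
It equals $(h(u)-t)_+$ if $h(v)\le t$, and $(t-h(u))_+$ otherwise. Multiply by $\pi(v)q(v,u)$ and sum over edges. The first two terms cancel by stationarity. By (2), the third sums to $\mathbf 1\{h(s)>t\}-\pi(h>t)\le1$.

This proves both bounds, the second with the condition $h(v)>t$. Applying that bound at levels $t'\uparrow t$ gives the stated form. Taking $t=h(v)$ gives (3). $\square$

### B.2 Sensitivity bounds

Define the *weight* of an edge by
$$g_s(v,u)=\pi(v)\,\omega(v,u)\,|h_s(u)-h_s(v)|.$$
Let $G_s(u)$ be the total weight of the edges entering or leaving $u$, and let $G_*(u)=1+\max_sG_s(u)$. In this subsection we fix $s$, write $h=h_s$, and call $|h(u)-h(v)|$ the *length* of the edge $(v,u)$.

In each line $\ell$ of player $k$, rank the profiles $1,\dots,a_k$ by decreasing $x^k$, breaking ties arbitrarily. A *class* is a pair $c=(\ell,b)$ with $b$ an integer and $0\le b\le\log_2a_k$. We attach the following objects to it.

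- $E_c$ is the set of edges in $\ell$ for which the larger of the two ranks lies in $[2^b,2^{b+1})$. These sets partition the edges.
- $U_c$ is the set of profiles in $\ell$ with rank in $(2^{b-1},2^b]$. We have $|U_c|\ge2^{b-1}$, and these sets are disjoint within a line.
- The *anchor* $y_c$ is a median of $h$ on $U_c$.
- For $v\in\ell$, $p_c(v)=\pi(v)\min_{u'\in U_c}\omega(v,u')$, with the convention $\omega(v,v)=1$.

We will use two facts:
$$\pi(v)\omega(v,u)\le p_c(v)\quad\text{for }(v,u)\in E_c,\qquad p_c(v)\,|h(v)-y_c|\le2^{3-b}\quad\text{for }v\in\ell.\tag{4}$$
For the first, if $v$ has rank at least $2^b$ then $p_c(v)=\pi(v)$. Otherwise $u$ has rank at least $2^b$, and monotonicity of $r$ gives $\omega(v,u')\ge\omega(v,u)$ for all $u'\in U_c$. For the second, at least $2^{b-2}$ profiles $u'\in U_c$ satisfy $|h(u')-h(v)|\ge|y_c-h(v)|$, and (3) applies.

**Lemma B.3 (One profile).** *Let $j_k(u)$ be the rank of $u$ in its line of player $k$. Then*
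$$G_*(u)\lesssim\sum_{k=1}^K\Big(1+\log\frac{a_k}{j_k(u)}\Big).$$
*Consequently $G_*(u)\lesssim\log n$ and $\sum_uG_*(u)^2\lesssim K^2n$.*

*Proof.* Edges leaving $u$ have total weight at most $2$ by (3). Consider the edges $(v,u)\in E_c$ for one class $c=(\ell,b)$, and put $\rho=|h(u)-y_c|$.

If $|h(v)-y_c|\ge\rho/2$, the edge has length at most $3|h(v)-y_c|$, so its weight is at most $3\cdot2^{3-b}$ by (4). There are at most $2^{b+1}$ such edges, and their total weight is at most $48$.

Every other edge crosses the midpoint $t$ of $y_c$ and $h(u)$ in the same direction, and has length at most $3|h(u)-t|$. By Lemma B.2 these edges have total weight at most $3$.

An edge entering $u$ with mover $k$ belongs to a class with $j_k(u)/2<2^b\le a_k$. There are at most $2+\log_2(a_k/j_k(u))$ such classes. This proves the first bound, uniformly in $s$.

The consequences follow from $K\le\log_2n$, the Cauchy–Schwarz inequality, and
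$$\frac1a\sum_{j=1}^a\Big(1+\log\frac aj\Big)^2\le\int_0^1(1-\log y)^2\,dy=5.\qquad\square$$

**Lemma B.4 (One scale).** *Let $\tau>0$ and $y\in\mathbb R$. The edges with length in $[\tau,2\tau)$ whose class has its anchor in $[y,y+\tau]$ have total weight $O(1)$.*

*Proof.* First consider tails $v$ with $h(v)\ge t:=y+2\tau$. For such a $v$ and a relevant class $c=(\ell,b)$ with $v\in\ell$, the edges in question that leave $v$ and lie in $E_c$ have total weight at most $2^{b+2}\tau p_c(v)$.

At least $2^{b-2}$ profiles $u'\in U_c$ have $h(u')\le y_c\le t-\tau$. So the edges from $v$ to $U_c$ contribute at least $2^{b-2}\tau p_c(v)$ to the second sum of Lemma B.2. These edge sets are disjoint for distinct pairs $(v,c)$. The total weight from these tails is therefore at most $16$. Tails with $h(v)\le y-\tau$ are handled symmetrically.

For a remaining edge $(v,u)$, let $t$ be the first multiple of $\tau/2$ met on going from $h(v)$ to $h(u)$. Then $|h(u)-t|$ is at least half the length of the edge. Only $O(1)$ levels $t$ occur, because $h(v)\in(y-\tau,y+2\tau)$. Apply Lemma B.2 at each of them. $\square$

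**Lemma B.5 (All profiles).** *We have $\sum_uG_s(u)\lesssim\min\{n,\ L\beta^{1/K}\log^2n\}$.*

*Proof.* The left side is twice the total edge weight, so it is at most $4n$ by (3).

For the second bound, discard the edges of weight at most $n^{-2}$, which together weigh at most $1$. Every remaining edge has length greater than $n^{-2}$. Any profile is within $K$ edges of one with mass at least $1/n$, so (1) gives $\min_v\pi(v)\ge n^{-1}(We^{2\beta})^{-K}$. By (3), all lengths are at most $2n(We^{2\beta})^{K+1}$. The remaining lengths thus occupy
$$O(K(\beta+\log n))=O(\beta\log^2n)$$
dyadic scales.

There are $O(L\log n)$ anchors, counted with multiplicity. Fix an integer $w\ge1$. Let $R_c$ be the least $R\ge0$ such that $[y_c-R,y_c+R]$ contains at least $w$ anchors, with $R_c=\infty$ if there is no such $R$. We divide the remaining edges $(v,u)\in E_c$ according to their length $\Delta$.

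*Case 1: $\Delta\ge R_c$.* At the scale $[\tau,2\tau)$, partition $\mathbb R$ into intervals of length $\tau$. The interval containing $y_c$ has at least $w$ anchors within distance $2\tau$. Each anchor is this close to $O(1)$ intervals, so only $O(L\log n/w)$ intervals occur. Summing Lemma B.4 over these intervals and over scales gives total weight $O(L\beta\log^3n/w)$.

*Case 2: $R_c/(16n^2)\le\Delta<R_c$.* For each class only $O(\log n)$ scales occur. By Lemma B.4 the total weight is $O(L\log^2n)$.

*Case 3: $\Delta<R_c/(16n^2)$.* Since the edge was not discarded, $\pi(v)\ge p_c(v)>1/(n^2\Delta)$. Also $p_{(\ell',0)}(v)=\pi(v)$ for each of the $K$ lines $\ell'$ through $v$. By (4), both $y_c$ and all $K$ anchors $y_{(\ell',0)}$ are within $8n^2\Delta$ of $h(v)$. These $K$ anchors therefore lie in the interval of radius $16n^2\Delta<R_c$ around $y_c$, which contains fewer than $w$ anchors.

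Sort all $L$ lines by $y_{(\ell',0)}$. For $i\ge0$, let $\mathcal L_i$ consist of the lines in positions $(iw,(i+2)w]$. We have shown that all $K$ lines through $v$ belong to a single $\mathcal L_i$.

The Loomis–Whitney inequality [4] states that a set $X\subseteq S$ meeting $l_k$ lines of player $k$ satisfies $|X|^{K-1}\le\prod_kl_k$. The number of possible tails $v$ is thus at most
$$\sum_i|\mathcal L_i|^{K/(K-1)}\le2L\,(2w)^{1/(K-1)}.$$
Each tail contributes weight at most $2$ by (3).

Now take $w=\lceil(\beta\log^3n)^{(K-1)/K}\rceil$. The three cases sum to $O\big(L(\beta\log^3n)^{1/K}+L\log^2n\big)$, which proves the lemma since $K\ge2$. $\square$

Lemmas B.3 and B.5 together give, for every $s$,
$$\sum_uG_*(u)\,G_s(u)\lesssim V.\tag{5}$$

### B.3 Bias and fluctuations

Regard $F_s=\log\pi(s)$ as a function of $x$. Both $\pi$ and $h_s$ are smooth in $x$.

**Lemma B.6.** *Let $\xi$ be a direction supported on the $K$ payoffs at one profile $u$, with $\|\xi\|_\infty\le1$. Writing dots for derivatives along $\xi$,*
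$$|\dot F_s|\le3G_s(u),\qquad|\ddot F_s|\lesssim G_*(u)G_s(u),\qquad|\dot G_s(u)|\lesssim G_*(u)G_s(u).$$
*Here $G_s(u)$ is locally Lipschitz, and the last bound holds almost everywhere on each segment in direction $\xi$.*

*Proof.* Only the rates of edges incident to $u$ change. On those edges Lemma B.1 gives $|\dot q|,|\ddot q|\le3\omega$, and $|\dot\omega|\le\omega$ almost everywhere.

Differentiating $\pi Q=0$ and using (2) gives $\dot F_s=-\dot\pi Qh_s=\pi\dot Qh_s$. Hence
$$|\dot F_s|\le\sum_y\pi(y)\,|\dot Qh_s(y)|\le3G_s(u).\tag{6}$$
This holds for every $s$, so $|\dot\pi(v)|\le3G_*(u)\pi(v)$ for all $v$.

Differentiating (2) gives $-Q\dot h_s=\dot Qh_s-\dot F_s\mathbf 1_s/\pi(s)$. It follows that
$$\dot h_s=\sum_y\pi(y)\,\dot Qh_s(y)\,h_y-\dot F_s\,h_s+\text{constant},$$
since both sides have the same image under $Q$. By (6), the coefficients of the functions $h_y$ here have absolute sum at most $6G_s(u)$. Therefore
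$$\sum_{(v,v')\text{ incident to }u}\pi(v)\,\omega(v,v')\,|\dot h_s(v')-\dot h_s(v)|\le6G_s(u)G_*(u).$$
These estimates bound each term of $\ddot F_s=\dot\pi\dot Qh_s+\pi\ddot Qh_s+\pi\dot Q\dot h_s$ by $O(G_*(u)G_s(u))$. They do the same for the three terms obtained by applying the product rule to $G_s(u)$. $\square$

**Lemma B.7.** *Let $\hat x$ be the rescaled empirical table, formed from $N_u\ge N$ samples at each profile $u$. There is an absolute constant $C_0$ such that, for every $s$ and $1\le|\lambda|\le N/(\beta\log n)$,*
$$\mathbb E\exp\big(\lambda(F_s(\hat x)-F_s(x))\big)\le\exp\big(C_0\lambda^2\beta^2V/N\big).$$

*Proof.* Write $\hat x=x+\sum_i\xi_i$, with one independent, centred term for each sample. If sample $i$ is taken at $u$, then $\xi_i$ is supported at $u$ and $\|\xi_i\|_\infty\le2\beta/N_u$.

Let the $B_i$ be independent Bernoulli$(t)$ variables, independent of the samples, and put $x_t=x+\sum_iB_i\xi_i$. This is the empirical table with some observations replaced by their means, so its entries lie in $[-\beta,\beta]$. Let $x_t^{-i}$ be the same sum with the $i$th term omitted.

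Set $\Phi(\cdot)=\exp(\lambda(F_s(\cdot)-F_s(x)))$ and $\Psi(t)=\mathbb E\Phi(x_t)$. Then $\Psi$ is a polynomial with $\Psi(0)=1$ and
$$\Psi'(t)=\sum_i\mathbb E\big[\Phi(x_t^{-i}+\xi_i)-\Phi(x_t^{-i})\big].$$
Expand each summand by Taylor's theorem. The linear term has mean zero, because $\xi_i$ is centred and independent of $x_t^{-i}$. In a direction of sup-norm one supported at $u$, Lemma B.6 gives
$$|\ddot\Phi|\le\Phi\,\big(\lambda^2\dot F_s^2+|\lambda||\ddot F_s|\big)\lesssim\lambda^2\,\Phi\,G_*(u)\,G_s(u).$$

The segment from $x_t^{-i}$ to $x_t^{-i}+\xi_i$ has sup-norm length at most $2/(|\lambda|\log n)$. By Lemma B.6, the bound $G_*(u)\lesssim\log n$ and Grönwall's inequality, $\Phi$ and every $G_y(u)$ vary by at most a constant factor along it. Hence so does $G_*(u)$.

One endpoint of the segment is $x_t$, so all the remainders can be bounded in terms of values at this one point. Summing over samples and using (5),
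$$\Psi'(t)\lesssim\lambda^2\,\mathbb E\Big[\Phi(x_t)\sum_uN_u\frac{\beta^2}{N_u^2}\,G_*(u)G_s(u)\Big|_{x_t}\Big]\lesssim\frac{\lambda^2\beta^2V}{N}\,\Psi(t).$$
Integrating $(\log\Psi)'$ over $[0,1]$ completes the proof. $\square$

### B.4 Proof of Theorem 3.1

Let $N=\min_sN_s$, $Z_s=\log(\hat\pi(s)/\pi(s))$ and $\lambda=2\log(2/\delta)/\varepsilon\ge1$. Since $V\ge\log n$ and $\beta\ge1$, the hypothesis with $C$ large gives $\lambda\le N/(\beta\log n)$ and $C_0\lambda\beta^2V/N\le\varepsilon/2$. Lemma B.7, applied at $\pm\lambda$, yields
$$\mathbb Ee^{\lambda|Z_s|}\le2e^{\lambda\varepsilon/2}\qquad\text{for all }s.$$
Now
$$\|\hat\pi-\pi\|_{\rm TV}=\sum_s\pi(s)(1-e^{Z_s})_+\le\sum_s\pi(s)|Z_s|.$$
By the inequalities of Jensen and Markov,
$$\mathbb P\big(\|\hat\pi-\pi\|_{\rm TV}>\varepsilon\big)\le e^{-\lambda\varepsilon}\sum_s\pi(s)\,\mathbb Ee^{\lambda|Z_s|}\le2e^{-\lambda\varepsilon/2}=\delta.$$
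Likewise $\mathbb P(|Z_s|>\varepsilon)\le\delta$ for each $s$. Replacing $\delta$ by $\delta/n$ and taking a union bound proves the entrywise statement. $\square$

## C Proofs of results from Section 4

We first show how to turn a suitable path of profiles into a hard game. We then construct the paths needed for the two theorems.

### C.1 From paths to hard games

Let $v_0,\dots,v_T$ be a path of distinct profiles, and let $k_i$ be the mover of the step $(v_{i-1},v_i)$. The path is *turning* if $k_i\ne k_{i+1}$ for all $i$. A *$(D,\Lambda)$-path* is a turning path divided into consecutive segments such that:

1. each segment has at most $D$ profiles, and the last segment is $\{v_T\}$;
2. the only adjacencies between different segments are the steps from one segment to the next, which we call *bridges*;
3. the number of steps that are not bridges is $\Lambda\ge1$.

Further adjacencies within a segment are allowed.

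**Lemma C.1.** *Suppose that a $(D,\Lambda)$-path exists and that $\beta\ge C(D+K)\log(n\beta)$. Let $\varepsilon\le1/10$ and $\delta\le1/4$. There are a game and a set of $\Lambda$ profiles at which every $(\varepsilon,\delta)$-correct algorithm takes, in total and in expectation,*
$$\gtrsim\beta^2\Lambda^2\varepsilon^{-2}\log(1/\delta)$$
*samples. In particular, $N^\star\gtrsim\beta^2\Lambda\,\varepsilon^{-2}\log(1/\delta)$.*

*Proof.* The hypothesis ensures that $\beta=\alpha(m-1)M_{\max}$ and that $W=6\beta n$ exceeds any required absolute constant.

**Payoffs.** Let $P$ be the set of path profiles. Put
$$\gamma=20\log W,\qquad\theta_0=\gamma/2,\qquad\theta_1=\theta_0+20/\Lambda.$$
We define a table for each $\theta\in[\theta_0,\theta_1]$. All entries outside $P$ equal $-\beta$. If $v_i$ has position $j\ge0$ in its segment, set $x^k(v_i)=-\gamma j$ for all $k$, with one exception when $i\ge1$:
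$$x^{k_i}(v_i)=\begin{cases}-\gamma j+\theta&\text{if step $i$ is not a bridge},\\ x^{k_i}(v_{i-1})+H_i&\text{if step $i$ is a bridge}.\end{cases}$$
The constants $H_i$ are chosen below. Because the path is turning, exactly $\Lambda$ entries depend on $\theta$.

Let $Q_P$ be the generator obtained by keeping only the edges within $P$, and let $\mu$ be its invariant distribution. A bridge is a cut edge of the graph on $P$. Its line therefore contains no third profile of $P$, so within $Q_P$ the constant $H_i$ affects only the bridge itself.

The stationary flows across a bridge are equal in the two directions. Thus $\mu(v_i)/\mu(v_{i-1})=e^{H_i}$ at a bridge, and the restriction of $\mu$ to a segment satisfies that segment's own balance equations.

**Masses within a segment.** Write a segment as $u_0,u_1,\dots$, and put $\mu_j=\mu(u_j)$. If $i<j$ and $u_i,u_j$ are adjacent, the argument of $r$ in $q(u_i,u_j)$ is at most $\theta-\gamma(j-i)$, with equality when $j=i+1$.

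Let $q_+=r(\theta-\gamma)$. For $j\ge1$, let $d_j\ge1$ be the total rate from $u_j$ to earlier profiles in the segment. Note that $We^{-\theta}$ and $We^{\theta-\gamma}$ are both $O(W^{-9})$.

The balance equations give $\mu_j\ge\mu_{j-1}e^{\theta-\gamma}/W$. By (1), for $0\le l\le j$, the flow from $u_{j-l}$ to $\{u_{j+1},u_{j+2},\dots\}$ is at most
$$\mu_j(We^{\gamma-\theta})^l\cdot We^{\theta-\gamma(l+1)}=\mu_j\,We^{\theta-\gamma}\,(We^{-\theta})^l.\tag{7}$$
Summing over $l\ge0$, the flow from $\{u_0,\dots,u_j\}$ to later profiles is $O(W^{-9})\mu_j$. By stationarity, so is the reverse flow.

Next apply (7) with $j-1$ in place of $j$ and sum over $l\ge1$. This shows that the flow into $u_j$ from $\{u_0,\dots,u_{j-2}\}$ is $O(W^{-8})\mu_{j-1}q_+$. The balance equation at $u_j$ now gives
$$\frac{\mu_j}{\mu_{j-1}}=\big(1+O(W^{-8})\big)\frac{q_+}{d_j},\qquad W^{-11}\le\frac{\mu_j}{\mu_{j-1}}\le W^{-2}.\tag{8}$$

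Each rate in $d_j$ has an argument that is at least $\gamma-\theta\ge4$ and has $\theta$-derivative in $\{-1,0,1\}$. Lemma B.1 gives $|\partial_\theta\log d_j|\le1/4$ and $\partial_\theta\log q_+\in[1/2,1]$. Hence
$$\partial_\theta\log(q_+/d_j)\in[1/4,\,5/4].\tag{9}$$

**Balancing the endpoints.** Choose the $H_i$ so that, at $\theta=\theta_0$, we have $\mu(v_T)=\mu(v_0)$ and the first profile of every intermediate segment has mass $W^{-2}\mu(v_0)$. By (8), $|H_i|=O(D\log W)$. All entries on $P$ are then $O(D\log W)$ in absolute value, and so lie in $[-\beta/2,\beta/2]$.

At $\theta_0$ we have $\mu(v_T)\le1/2$, and every profile other than $v_0$ and $v_T$ has mass at most $W^{-2}\mu(v_T)$. By (8) and (9), passing from $\theta_0$ to $\theta_1$ multiplies each ratio $\mu(v)/\mu(v_T)$ by a factor in $[e^{-25}/2,\,2]$. For $v=v_0$ the factor is at most $2e^{-5}$. Thus at $\theta_1$,
$$\mu(v_T)\ge\big(1+2e^{-5}+2nW^{-2}\big)^{-1}\ge0.9.$$
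At both parameter values, $\min_{v\in P}\mu(v)\ge W^{-O(D)}$.

**Profiles outside the path.** Fix $\theta\in\{\theta_0,\theta_1\}$. In the full chain, let $f$ be the stationary flow out of $P$, which equals the flow into $P$. By (1), $f\le We^{-\beta/2}$.

Every rate out of a profile outside $P$ is at least $1$. So a profile outside $P$ that is adjacent to $P$ has mass at most $f$. Every profile is within $K$ edges of $P$, and (1) gives $\pi(S\setminus P)\le nW^{K-1}f$.

Let $h$ solve $-Q_Ph=\mathbf 1_{v_T}/\mu(v_T)-1$ on $P$, with $h(v_0)=0$. Each step of the path has rate at least $W^{-O(D)}$. Applying (3) to $Q_P$ along the path gives $\|h\|_\infty\le W^{O(D)}$. Extend $h$ by zero outside $P$. The identity $\pi Qh=0$ then yields
$$\big|\pi(v_T)/\mu(v_T)-\pi(P)\big|\le2f\|h\|_\infty.$$
Therefore $|\pi(v_T)-\mu(v_T)|\le W^{O(D+K)}e^{-\beta/2}\le0.05$. It follows that $\pi(v_T)$ increases by at least $0.3$ between $\theta_0$ and $\theta_1$.

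**Testing.** Divide $[\theta_0,\theta_1]$ into $\lfloor1/(10\varepsilon)\rfloor$ equal intervals. One of them has endpoints $\theta,\theta'$ at which the values of $\pi(v_T)$ differ by at least $3\varepsilon$, while $|\theta-\theta'|\le400\varepsilon/\Lambda$.

Let each of the $\Lambda$ entries that depend on $\theta$ be observed, after rescaling, as a $\pm\beta$ variable with the prescribed mean. Let all other entries be observed exactly. One sample at any of these $\Lambda$ profiles has Kullback–Leibler divergence $O(\varepsilon^2/(\Lambda\beta)^2)$ between the two games. Samples elsewhere have divergence zero.

We use [2, Lemma 1]. For two models with mutually absolutely continuous observation laws $\nu_u,\nu'_u$, an almost surely finite stopping time, and an event $\mathcal E$ determined at that time,
$$\sum_u\mathbb E[N_u]\,\mathrm{KL}(\nu_u,\nu'_u)\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big).$$
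Here $N_u$ counts the samples at $u$, and $\mathrm{kl}$ is the binary divergence.

Take $\mathcal E$ to be the event that the output at $v_T$ is within $\varepsilon$ of the true value in the first game. For a correct algorithm, the right side is at least $\mathrm{kl}(1-\delta,\delta)\gtrsim\log(1/\delta)$. This proves the lemma. $\square$

**Lemma C.2.** *Let $X$ be a product of strategy sets, at least two of which have size at least two. From any starting profile, $X$ contains a turning path with at least $|X|/3$ profiles.*

*Proof.* Single out a player with $a\ge2$ strategies. List the $p=|X|/a\ge2$ joint strategies of the other players as $y_1,\dots,y_p$, so that consecutive ones differ in one coordinate (a reflected Gray code).

Make $\lfloor a/2\rfloor$ sweeps along this list, alternately forwards and backwards. In sweep $t$, successive steps of the list are taken with the chosen player using strategies $2t-1$ and $2t$ alternately. Between two such steps, including between sweeps, insert the required move of the chosen player.

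The resulting path is turning and has $2\lfloor a/2\rfloor(p-1)\ge|X|/3$ distinct profiles. Relabelling strategies gives any starting profile. $\square$

### C.2 Proof of Theorem 4.1

If $K<4$, number the players so that players 1 and 2 have at least three strategies each. In all cases, reserve one strategy of player 1 and one of player 2. The subgame avoiding both has at least $n/4$ profiles, and at least two players still have a choice in it. Lemma C.2 gives a turning path there with at least $n/12$ profiles.

Append two steps in which players 1 and 2 move to their reserved strategies, in an order that keeps the path turning. The final profile differs from every profile of the subgame in at least two coordinates. On the path it is therefore adjacent only to its predecessor.

Take the final profile as one segment and the rest as another. This is a $(D,\Lambda)$-path with $D\le n$ and $\Lambda\ge n/12$. The assumption $\beta\ge Cn\log n$ implies the hypothesis of Lemma C.1, which gives the theorem. $\square$

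### C.3 Proof of Theorem 4.2

Wojciechowski [13] proved that there is an absolute constant $\lambda_0>0$ such that, for all $A,K\ge2$, the Cartesian product of $K$ complete graphs on $A$ vertices has an induced cycle of length at least $\lambda_0A^{K-1}$. This graph also has an induced 4-cycle. Deleting a vertex from a longest induced cycle therefore gives an induced path with at least three vertices and with $\gtrsim A^{K-1}$ vertices. An induced path is turning, since three profiles in a line form a triangle.

For a large absolute constant $C_1$, put
$$w=\min\Big\{\frac a2,\ \Big(\frac{\beta}{C_1\log(n\beta)}\Big)^{1/K}\Big\}.$$
We construct a $(D,\Lambda)$-path with
$$D\le w^K+2,\qquad\Lambda\gtrsim a^{K-1}w.\tag{10}$$

*Case $w<8$.* Take the induced path above with $A=a$, dropping an endpoint if necessary so that it has an odd number of profiles. Divide it into consecutive pairs followed by a singleton. This gives (10).

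*Case $w\ge8$.* Let $A=\lceil a/\lfloor w\rfloor\rceil$, so that $2\le A\le2a/w$. Partition each strategy set into $A$ parts of nearly equal size. Each part has between $4$ and $w$ strategies. Products of parts form *cells*, indexed by $[A]^K$. Profiles in different cells can be adjacent only if the cells are adjacent.

Take an induced path of $3p$ cells, where $p\ge1$ and $p\gtrsim A^{K-1}$. Group the cells into consecutive triples, and call the first cell of each triple *full*.

If each player's parts are relabelled by an independent uniform permutation, the expected total size of the full cells is
$$p\,(a/A)^K\gtrsim a^K/A\gtrsim a^{K-1}w.$$
Fix a labelling that attains at least this mean.

Traverse the cells in order. In each full cell follow the path of Lemma C.2, and in each other cell visit just one profile. The resulting path can fail to turn only at the first or last profile of a full cell. If it does, delete that profile. This merges two steps with the same mover and restores the turning property.

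End a segment between the second and third cell of each triple. These steps are bridges, because the path of cells is induced and both cells contain just one path profile. The last segment is a singleton, and every segment has at most $w^K+2$ profiles. A full cell $X$ has $|X|\ge16$ and contributes at least $|X|/3-2\ge|X|/5$ non-bridge steps. This proves (10).

With $C_1$ large, and then the constant in $\beta\ge CK\log n$ large, (10) implies the hypothesis of Lemma C.1. Hence
$$N^\star\gtrsim\beta^2a^{K-1}w\,\varepsilon^{-2}\log(1/\delta).$$
Finally, $w\gtrsim\min\{a,(\beta/\log n)^{1/K}\}$. Indeed, if $\beta\le n^2$ then $\log(n\beta)\le3\log n$, and if $\beta>n^2$ then $\beta/\log(n\beta)\ge n/3=a^K/3$. $\square$
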